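# On the iteration count of greedy block Kaczmarz methods for solving large Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is established for the number of iterations of the fast greedy block Kaczmarz method on the Gaussian systems commonly used to test it. If the dimensions are proportional and the greedy parameter stays above a constant, then no tuning gives appreciable progress within a number of steps proportional to a product of all the iterated logarithms of the dimension, from $\ln\ln m$ on. A block method with the same selection rule attains this order, so the bound is optimal for the rule up to a constant factor.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rows $a_1^T,\dots,a_m^T$, and consider a consistent system
$$Ax=b. \tag{1.1}$$
The Kaczmarz method [1] solves (1.1) by projecting onto one equation at a time. Strohmer and Vershynin [2] chose the equation at random, and Bai and Wu [3] restricted the choice to equations with large residuals.

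Block versions were studied by Elfving [4] and by Needell and Tropp [5]. The greedy block Kaczmarz (GBK) method of Niu and Zheng [6] projects onto all equations whose residuals are comparable with the largest one. Averaging [7] removes the pseudoinverse and leads to the fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [8]. Xiao, Yin and Zheng [9] proposed the fast greedy block Kaczmarz (FGBK) method, whose selection rule has a threshold $\eta$ and an exponent $p$.

The convergence estimates in [6, 8, 9] are upper bounds that involve the blocks produced by the run. In the Gaussian experiments of [9], FGBK takes only 24 to 82 iterations on 5000 equations. If every row is selected, its step needs a bounded number of iterations on these well-conditioned matrices. It is therefore natural to ask whether the count also stays bounded under the greedy rule as the system grows.

The closest earlier analysis known to us is that of Haddock and Needell [10], who use the unselected rows of a Gaussian matrix to study the single-row greedy method. Sharp predictions for other iterations are available when fresh rows are drawn at every step [11]. We know of no earlier lower bound for the methods of [6, 8, 9] on these systems.

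In this work, we show that the count is unbounded and identify the cost of the rule. Put $L_1=\ln m$, $L_{r+1}=\ln L_r$ and
$$\Lambda(m)=\prod_{r\ge2,\;L_r\ge1}\frac{p\,L_r}{2\ln(1/\eta)}. \tag{1.2}$$
This grows faster than $L_2L_3\cdots L_r$ for every fixed $r$. We prove that FGBK needs at least $c\Lambda(m)$ iterations to reduce the error by even one percent, and that the rule allows convergence to any fixed tolerance in $C\Lambda(m)$ iterations. The upper bound concerns underdetermined systems and an update that retains the earlier rows. We do not prove it for FGBK itself.

Informally, the product arises as follows. The largest residual starts at about $\sqrt{\ln m}$ standard deviations and falls by at most a constant factor per step. Cutting the Gaussian tail at $h$ standard deviations moves the iterate by about $e^{-h^2/4}$ in a new direction, which creates a new tail. That tail must be cut down to about $e^{h^2/4}$ of its own standard deviations before a deeper cut is possible, and so the problem repeats itself.

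Section 2 proves the lower bound and Section 3 the upper bound. Section 4 relates them to the experiments of [9], and Section 5 concludes.

## 2 The lower bound for the fast greedy block Kaczmarz method

Throughout, $A$ has independent $N(0,1)$ entries, $m/n\to\delta\in(0,\infty)$, and $b=Ax_*$, where $x_*$ and $x_0\ne x_*$ are independent of $A$. We condition on these two vectors and scale so that $\|x_*-x_0\|=1$. The numbers $\eta\in(0,1)$ and $p\in[1,\infty)$ are fixed, and
$$\theta=\eta^{1/p},\qquad \beta=\ln(1/\theta),\qquad K=\lfloor\ln m\rfloor .$$
Constants may depend on $\eta,p,\delta$ and the tolerance $\varepsilon$. "With high probability" means with probability tending to one.

**Algorithm 1** (greedy block Kaczmarz methods). Set $S_0=\emptyset$. For $k=0,1,\dots$, while $r_k=b-Ax_k\neq0$:

1. Choose $\eta_k\in[\eta,1]$ and set
$$\tau_k=\Big\{i:\ \frac{|r_k^{(i)}|^p}{\|a_i\|_p^p}\ge\eta_k\max_j\frac{|r_k^{(j)}|^p}{\|a_j\|_p^p}\Big\},\qquad S_{k+1}=S_k\cup\tau_k .$$
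2. Let $\xi_k$ equal $r_k$ on $\tau_k$ and zero elsewhere. Apply one of the following updates, the same at every step:
$$\begin{aligned}
&\text{(F)}&x_{k+1}&=x_k+\frac{\xi_k^Tr_k}{\|A^T\xi_k\|^2}A^T\xi_k,\\
&\text{(G)}&x_{k+1}&=x_k+A_{\tau_k}^\dagger(r_k)_{\tau_k},\\
&\text{(C)}&x_{k+1}&=x_k+A_{S_{k+1}}^\dagger(r_k)_{S_{k+1}}.
\end{aligned}$$

Update (F) with $\eta_k=\eta$ is FGBK. FDBK, and GBK as tested in [9], are (F) and (G) with $p=2$ and $\eta_k\ge1/2$. The cumulative update (C) is stagewise weak orthogonal matching pursuit [12] with the rows as dictionary. The $\eta_k$ may be chosen with full knowledge of $A$ and $x_*$. Whenever (G) is used, we assume $\delta<1$.

Let $e_k=x_*-x_k$, and let $P_S$ project orthogonally onto the span of the rows in $S$. Each update is an orthogonal projection of $e_k$, so
$$\Delta_k:=\|e_k\|^2-\|e_{k+1}\|^2=\|e_k-e_{k+1}\|^2 .$$
The relative solution error, measured from the solution nearest to $x_0$, is
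$$\mathrm{RSE}_k=\frac{\|P_{[m]}e_k\|^2}{\|P_{[m]}e_0\|^2}=1-\frac{1-\|e_k\|^2}{\|P_{[m]}e_0\|^2}. \tag{2.1}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $w(a)=\|a\|_p/(n\,\mathbb E|g|^p)^{1/p}$ with $g\sim N(0,1)$. Define
$$M_k=\max_i\frac{|a_i^Te_k|}{w(a_i)},\qquad \lambda_k=\min_{i\in\tau_k}\frac{|a_i^Te_k|}{w(a_i)}\ge\theta M_k,$$
$$\Omega_k=\{a\in\mathbb R^n:\ |a^Te_t|<\lambda_tw(a)\text{ for all }t<k\}.$$
Thus $i\notin S_k$ exactly when $a_i\in\Omega_k$.

A moment bound for sums of independent variables gives $\gamma\{|w-1|>n^{-1/3}\}\le m^{-3}$ for large $m$. We work on the following event, which has high probability [13].

- Every row satisfies $|w(a_i)-1|\le n^{-1/3}$.
- $\|A\|\le C\sqrt m$, and $\sigma_{\min}(A)\ge c\sqrt m$ if $\delta<1$.
- $\|P_{[m]}e_0\|^2\ge\frac12\min\{\delta,1\}$.
- For a given $\zeta>0$ and a sufficiently small $\zeta'>0$, $\|P_Se_0\|^2\le\zeta$ whenever $|S|\le\zeta'm$.

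The last statement follows from concentration of a random projection and a union bound over $S$.

The first lemma combines the argument of Jones [14] with the chaining proof of Talagrand's small ball estimate [15].

**Lemma 2.1.** *For every run, every $k$ and every $h\ge1$,*
$$\gamma\Big\{\max_{t\le k}|a^Te_t|\ge h\Big\}\le\frac Ch,\qquad \gamma\Big\{\max_{t\le k}|a^Te_t|\le\frac1h\Big\}\ge e^{-Ch^2}.$$

*Proof.* We first show that
$$\|e_s-e_t\|^2\le C(\|e_s\|^2-\|e_t\|^2),\qquad s<t. \tag{2.2}$$
For (C) this is the Pythagorean theorem. For (F) and (G), write $e_j-e_{j+1}=A^Ty_j$ with $y_j$ supported on $\tau_j$. The product $\|\xi_j\|\|y_j\|$ equals $\Delta_j$ for (F) and is at most $\operatorname{cond}(A)\Delta_j$ for (G). Hence
$$\sum_iw(a_i)|y_j^{(i)}|\le\frac{\|\xi_j\|\|y_j\|}{\theta M_j}\le\frac{C\Delta_j}{M_j}.$$
Let $q$ minimize $M_q$ over $s\le q<t$. For $v\in\{e_s,e_t\}$, the last bound gives $|e_q^T(v-e_q)|\le C\sum_{s\le j<t}\Delta_j$. Now (2.2) follows from
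$$\|v-e_q\|^2=\|v\|^2-\|e_q\|^2-2e_q^T(v-e_q).$$

By (2.2), the set $\{e_0,\dots,e_k\}$ has a $2^{-i}$-net of size at most $C4^i$ for each $i\ge1$. Take $\{0\}$ as the net for $i=0$, and link each net point to a nearest point of the preceding net. Every $e_t$ is then a sum of links, one from each level. Level $i$ has at most $C4^i$ links, each of norm at most $2^{1-i}$. Therefore $\int\max_t|a^Te_t|\,d\gamma\le C$, which proves the first inequality.

Choose $i_0$ with $h\le2^{i_0}<2h$, and require $|a^Tv|\le2^{-|i-i_0|/2}/(6h)$ for each link $v$ of level $i$. These conditions imply $\max_t|a^Te_t|\le1/h$. By Šidák's inequality [16], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The logarithm of that product is at least
$$-C\sum_{i\le i_0}4^i(1+i_0-i)-C\sum_{i>i_0}4^ie^{-c2^{i-i_0}}\ge-Ch^2. \qquad\square$$

The second lemma describes the rows that have not yet been selected.

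**Lemma 2.2.** *With high probability, the following hold for all choices of the $\eta_t$ and all $k\le K$.*

*(a) We have $\big|m-|S_k|-m\gamma(\Omega_k)\big|\le m^{0.7}$. For every $f\in\operatorname{span}(e_0,\dots,e_k)$, the set $E_f=\{a:|a^Tf|\ge w(a)\}$ satisfies*
$$\big|\#\{i\notin S_k:a_i\in E_f\}-m\gamma(\Omega_k\cap E_f)\big|\le m^{0.7}.$$

*(b) If $i\notin S_k$, and $f=e_t$ or $f=e_t-e_s$ with $s,t\le k$, then $|a_i^Tf|\le3\|f\|\ln m$.*

*Proof.* For $N\in[m]^K$, define the $N$-run as follows. At step $t$, let $\lambda_t$ be the $N_t$-th largest of the numbers $|a_i^Te_t|/w(a_i)$, and select the rows that reach $\lambda_t$. Every run of Algorithm 1 agrees for its first $K$ steps with an $N$-run. There are only $m^K$ of these, so we fix $N$ and take a union bound at the end.

The event $S_k=S$ occurs exactly when two conditions hold. The $N$-run on the rows in $S$ alone selects all of them within $k$ steps, and every other row lies in the set $\Omega_k$ of that run. Consequently, given $S_k$ and $A_{S_k}$, the vectors $e_0,\dots,e_k$ are determined, and the remaining $n_k=m-|S_k|$ rows are independent with law $\gamma(\,\cdot\mid\Omega_k)$.

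Each $E_f$ is a union of two half-spaces in the projection of $a/w(a)$ onto a fixed space of dimension at most $K+1$. By the Vapnik–Chervonenkis inequality [17], outside an event of probability $m^{O(K)}e^{-cm^{1/3}}$,
$$\big|\#\{i\notin S_k:a_i\in E_f\}-n_k\gamma(E_f\mid\Omega_k)\big|\le m^{2/3}\quad\text{for all }f.$$
Taking $f=e_k/\lambda_k$ gives $|n_{k+1}-n_k\gamma(\Omega_{k+1})/\gamma(\Omega_k)|\le m^{2/3}$. By induction, $|n_k-m\gamma(\Omega_k)|\le km^{2/3}$, and (a) follows.

If $i\notin S_k$, then $e_0,\dots,e_k$ coincide with the errors of the $N$-run without row $i$, which are independent of $a_i$. Thus each inequality in (b) fails with probability at most $2e^{-4.5\ln^2m}$. Both failure probabilities survive the union bound. $\square$

**Theorem 2.3.** *Let $0<\varepsilon<1$. There is $c>0$ such that, with high probability, Algorithm 1 satisfies*
$$\mathrm{RSE}_k\ge1-\varepsilon\qquad\text{for all }k\le c\Lambda(m),$$
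*simultaneously for all choices of $\eta_k\in[\eta,1]$.*

*Proof.* **Step 1: no progress is made while the maximum is large.** Let $H\ge1/\theta$ be a large constant. Let $k_*$ be the first $k$ with $M_k<H$, or $K$ if this is smaller. For $t<k_*$ we have $\lambda_t\ge\theta H\ge1$. Lemmas 2.1 and 2.2(a) give
$$|S_{k_*}|/m\le C/H+o(1).$$
Since $e_k-e_0$ lies in the span of the rows in $S_k$, we have $1-\|e_k\|^2\le\|P_{S_k}e_0\|^2$. By (2.1), we may therefore fix $H$ so that
$$\mathrm{RSE}_k\ge1-\varepsilon,\qquad \|e_k\|\ge1/2,\qquad k\le k_*. \tag{2.3}$$
In particular $M_k>0$ for these $k$. It remains to prove $k_*\ge c\Lambda(m)$.

For $0\le l\le k+1$ and $k\le k_*$, put
$$D(l,k)=\operatorname{dist}\big(e_k,\operatorname{span}\{e_t:t<l\}\big),\qquad X(l,k)=\frac{M_k}{D(l,k)}\in(0,\infty].$$
The ratio $X(l,k)$ is the largest residual, measured in standard deviations of the part of the error that is new since time $l$.

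**Step 2: a deeper cut forces a new direction.** We claim that there are constants $c_1,C_1$ with the following property. If $7\le h\le c_1\sqrt{\ln m}$, $l\le l'\le k\le k_*$, and
$$X(l,t)\ge h\quad(l\le t<l'),\qquad X(l,k)\le\theta(h-6),$$
then
$$X(l'+1,k)\le e^{C_1h^2}. \tag{2.4}$$

Let $Q$ and $P$ project onto $\operatorname{span}\{e_t:t<l\}$ and $\operatorname{span}\{e_t:t\le l'\}$, respectively. Put $f=Pe_k$, $D=D(l,k)$ and $D'=\|e_k-f\|$. If $D'>D/h$, then $X(l'+1,k)\le h^2$ and the claim holds.

Otherwise $\|(P-Q)e_k\|\ge(1-1/h)D$. Let $u$ be the unit vector along $(P-Q)e_k$, and put $v=\theta(h-2)u$. Then $v^Te_t=0$ for $t<l$, and
$$|v^Te_t|\le\theta(h-2)D(l,t)\le(1-2/h)\lambda_t\qquad(l\le t<l'),$$
$$v^Tf\ge\theta(h-3)D\ge\frac{h-3}{h-6}M_k\ge(1+3/h)M_k .$$

By Lemma 2.1, for a sufficiently large $C'$ the symmetric set
$$Z=\{z:\ |z^Te_t|\le1/h\text{ for }t<l',\ \ |z^Tu|\le C'h\}$$
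has measure at least $e^{-Ch^2}$. At least half of this measure lies in $\{z^Tf\ge0\}$. On $Z$, translation by $v$ multiplies the Gaussian density by $e^{-v^Tz-\|v\|^2/2}\ge e^{-Ch^2}$. Since $\lambda_t\ge1$, we obtain a set of measure at least $e^{-C_2h^2}$ on which
$$|a^Te_t|\le(1-1/h)\lambda_t\quad(t<l'),\qquad a^Tf\ge(1+3/h)M_k .$$
Apart from measure $m^{-3}$, this set lies in $\Omega_{l'}$ and satisfies $|a^Tf|\ge(1+2/h)M_kw(a)$.

Choose $c_1$ so that $e^{-C_2h^2}\ge m^{-1/4}$. By Lemma 2.2(a) at time $l'$, at least $\frac12me^{-C_2h^2}$ rows satisfy $|a_i^Tf|\ge(1+2/h)M_kw(a_i)$. Every row satisfies $|a_i^Te_k|\le M_kw(a_i)$. Hence
$$Cm\,D'^2\ge\|A(e_k-f)\|^2\ge\tfrac12me^{-C_2h^2}M_k^2/h^2,$$
which proves (2.4).

**Step 3: a recursion for the elapsed time.** Let $T(h)$ be the minimum of $k-l+1$ over $0\le l\le k\le k_*$ with $X(l,k)\le h$, and let $T(h)=\infty$ if there is no such pair. The function $T$ is nonincreasing and at least one. Since $X(k+1,k)=\infty$, inequality (2.4) implies $k>l'$ and
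$$k-l'\ge T(e^{C_1h^2}).$$

Suppose that $7\le h<h'\le c_1\sqrt{\ln m}$ and $X(l,k)\le h$. Put $h_0=h'$ and $h_{i+1}=\theta(h_i-6)$, and let $I$ be the last index with $h_I\ge h$. Since $h_i\ge\theta^ih'-6/(1-\theta)$, we have $I\ge\beta^{-1}\ln(h'/h)-C$.

For $i\le I$, let $t_i$ be the first $t\in[l,k]$ with $X(l,t)\le h_i$. Step 2, applied to $h_i$ and the times $l\le t_i\le t_{i+1}$, gives $t_{i+1}-t_i\ge T(e^{C_1h'^2})$. Summing over $i<I$ yields
$$T(h)\ge\Big(\frac{\ln(h'/h)}\beta-C\Big)\,T\big(e^{C_1h'^2}\big). \tag{2.5}$$

**Step 4: solution of the recursion.** Let $B$ be a large constant, let $R$ be the last $r$ with $L_{r+1}\ge B$, and put $G_r=\exp(L_r/L_{r+1})$. For $2\le r\le R$, apply (2.5) with $h=G_r$ and $h'=\big(L_{r-1}/(C_1L_r)\big)^{1/2}$. Then $e^{C_1h'^2}=G_{r-1}$, and we obtain
$$T(G_r)\ge\frac{L_r}{2\beta}\Big(1-\frac C{L_{r+1}}\Big)T(G_{r-1}).$$
We have $T(G_1)\ge1$ and $\sum_{r\le R}1/L_{r+1}\le2/B$. The factors of (1.2) with $r>R$ are bounded in number and size. Thus $T(G_R)\ge c\Lambda(m)$.

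Take $B$ large enough that $G_R\ge2H$. If $k_*<K$, then $X(0,k_*)\le2H$ by (2.3), so $k_*+1\ge T(G_R)\ge c\Lambda(m)$. If $k_*=K$, the conclusion follows from $\Lambda(m)=o(\ln m)$. $\square$

Because the theorem holds for all parameter sequences at once, it covers FDBK, and it covers FGBK with a parameter tuned after the system has been seen.

## 3 The cumulative greedy block Kaczmarz method

In this section, we show that the order (1.2) is attained. The construction repeatedly truncates large residuals, an idea also used by Lyubarskii and Vershynin [18] to compute Kashin representations. Put
$$\mu_d=4^{-d}\min\{1,\beta/2\},\qquad q_d=\frac1{\theta(1+\mu_d)}>1,$$
and let $M$ denote the current value of $M_k$.

**Algorithm 2** (the procedure $\mathrm{Trim}(\lambda,d)$, which requires $\theta M\le\lambda$).

1. If $\lambda\le M$, perform one step of Algorithm 1 with update (C) and $\eta_k=(\lambda/M)^p$.
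2. If now $M\le(1+\mu_d)\lambda$, return.
3. Put $\ell_j=(1+\mu_d/2)\lambda q_{d+1}^j$, and let $J\ge0$ be the least index with $\ell_J\ge\theta M$. Call $\mathrm{Trim}(\ell_j,d+1)$ for $j=J,J-1,\dots,0$.

The calls in step 3 are the *children* of the call. By induction, $M\le(1+\mu_d)\lambda$ on return, since $(1+\mu_d/4)(1+\mu_d/2)\le1+\mu_d$. The same bound shows that each child meets the requirement. Thus every step has $\eta_k\in[\eta,1]$.

The full iteration consists of *epochs*. An epoch starting at time $s$ calls $\mathrm{Trim}(\theta M_sq_0^{-j},0)$ for $j=0,1,\dots$. It is interrupted as soon as $\|x_k-x_s\|>\nu_0$, where $\nu_0$ is a small constant, and then the next epoch starts.

**Theorem 3.1.** *Let $\delta<1$ and $0<\varepsilon<1$. For a suitable constant $\nu_0>0$, this iteration reaches $\mathrm{RSE}_k\le\varepsilon$ within $C\Lambda(m)$ steps with high probability.*

*Proof.* Stop the run at time $K$, or earlier if $\mathrm{RSE}_k\le\varepsilon$. For update (C), the increments $e_k-e_{k+1}$ are mutually orthogonal and the rows in $S_k$ have zero residual. Hence there are at most $1+\nu_0^{-2}$ epochs.

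Fix an epoch, and disregard the step that interrupts it. It suffices to show that the epoch contains at most $C\Lambda(m)$ calls. If a call $\mathrm{Trim}(\lambda,d)$ moves the iterate a total distance $\nu$, define its *height* to be $h=\mu_d\lambda/\nu$. We say that the call is *good* if $h\ge B4^d$, where $B$ is a large constant.

**Step 1: the heights of the children.** Consider a good call that starts at time $t_0$ and performs a step. After that step, Lemma 2.2(b) gives $M\le\lambda+4\nu\ln m$. If $h\ge4\ln m$, there are no children. Otherwise, since $\ell_j\le M$, the numbers $\chi_j=\mu_d\ell_j/\nu$ form a geometric progression of ratio $q_{d+1}$ in $[h,8\ln m)$.

Suppose that the child with threshold $\ell_j$ runs from time $s$ to time $s'$. Every $a\in\Omega_s\setminus\Omega_{s'}$ satisfies $|a^Te_t|\ge\ell_jw(a)$ for some $t\in[s,s')$. No row outside $S_{t_0+1}$ satisfies $|a_i^Te_{t_0}|\ge\lambda w(a_i)$. By Lemma 2.2(a), this inequality therefore holds on a part of $\Omega_{t_0+1}$ of measure at most $m^{-0.3}$.

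Discard that part and the set where $w<3/4$. Since $\ell_j-\lambda\ge\mu_d\ell_j/3$, the remaining vectors of $\Omega_s\setminus\Omega_{s'}$ satisfy
$$\max_{t_0\le t<s'}|a^T(e_t-e_{t_0})|\ge\chi_j\nu/4 .$$
Under $\gamma$, the quantities $a^T(e_t-e_{t_0})$ are partial sums of independent Gaussian variables with total variance at most $\nu^2$. The maximal inequality and Lemma 2.2(a) give
$$|S_{s'}\setminus S_s|\le Cm\big(e^{-\chi_j^2/32}+m^{-0.3}\big).$$
At time $s$ the rows in $S_s$ have zero residual and $M_s\le\ell_j/\theta$. Hence
$$\|e_s-e_{s'}\|=\|P_{S_{s'}}e_s\|\le\frac{\|A_{S_{s'}}e_s\|}{\sigma_{\min}(A)}\le C\ell_j\big(e^{-\chi_j^2/64}+m^{-0.15}\big).$$
For large $B$ we have $\mu_d\ge1/h\ge1/\chi_j$. It follows that the child has height at least
$$\min\{e^{\chi_j^2/100},\,m^{0.1}\}. \tag{3.1}$$
This is at least $4h$, so the child is good.

**Step 2: the number of descendants.** Put $g_1=8\ln m$ and $g_{r+1}=10\sqrt{\ln g_r}$, and let $R$ be the first index with $g_R\le B$. Define
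$$U_r=\prod_{i=2}^r\Big(2+\frac{\ln g_{i-1}}\beta\Big),\qquad b_d=\prod_{i>d}\Big(1+\frac{2\mu_i}\beta\Big)\le C .$$
We claim that a good call of depth $d$ and height at least $g_r$, where $r\le R$, generates at most $b_dU_r$ calls, itself included.

For $r=1$ there are no children. For $r>1$, at most $1+\ln g_{i-1}/\ln q_{d+1}$ children have $\chi_j\in[g_i,g_{i-1})$, and by (3.1) each of them has height at least $g_{i-1}$. Since $1/\ln q_{d+1}\le(1+2\mu_{d+1}/\beta)/\beta$, induction bounds the total by
$$b_d\Big[1+\sum_{i=2}^r\Big(1+\frac{\ln g_{i-1}}\beta\Big)U_{i-1}\Big]=b_dU_r .$$

**Step 3: the calls of depth zero.** Their thresholds $\ell$ form a geometric progression below $4\ln m$, by Lemma 2.2(b). For $\ell\ge B$, the maximal inequality gives
$$\gamma\{\max_t|a^Te_t|\ge3\ell/4\}\le4e^{-\ell^2/32}.$$
The argument of Step 1 then gives (3.1) with $\ell$ in place of $\chi_j$. By the sum in Step 2, these calls generate at most $CU_R$ calls altogether.

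While $\mathrm{RSE}_k>\varepsilon$, the lower bound on $\sigma_{\min}(A)$ gives $M_k\ge c_2$ for a constant $c_2>0$. Thus every threshold is at least $\theta c_2$, and only boundedly many are below $B$. Choose $\nu_0=\mu_0\theta c_2/B$. These remaining calls have height at least $B\ge g_R$, so each generates at most $CU_R$ calls.

**Step 4: the size of $U_R$.** We have $\ln g_1=L_2+O(1)$. For large $B$, induction gives $|\ln g_i-\frac12L_{i+1}|\le3$ for $2\le i\le R$. Therefore
$$U_R\le C\prod_{i=2}^R\frac{L_i}{2\beta}\Big(1+\frac C{L_i}\Big)\le C\Lambda(m).$$
The last inequality holds because $\sum_{i\le R}1/L_i$ and $L_R$ are bounded, so that only boundedly many factors of (1.2) are missing. Since $C\Lambda(m)<K$ for large $m$, the run stops because the tolerance has been reached. $\square$

Together, Theorems 2.3 and 3.1 show that for $\delta<1$ the smallest number of iterations that Algorithm 1 can achieve, over its three updates and all parameter sequences, is $\Theta(\Lambda(m))$ with high probability.

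## 4 Relation to the numerical experiments

No new computations are reported here. For $m=5000$ one has $L_2\approx2.1$ and $L_3<1$, so the theorems do not predict the numerical values in [9].

They do agree with two trends in Table 1 of that paper. First, the tuned $\eta$ is $0.05$, the smallest reported value, in all cases but one. Theorem 2.3 shows that a bounded iteration count is impossible unless the smallest $\eta_k$ tends to zero as the system grows. Second, $p=1$ gives the fewest iterations. Every factor of (1.2) is proportional to $p$, and the two parameters enter only through $\eta^{1/p}$.

## 5 Conclusions

On Gaussian systems with proportional dimensions, the fast greedy block Kaczmarz method needs at least $c\Lambda(m)$ iterations before it makes appreciable progress, however its parameter is varied in $[\eta,1]$. For underdetermined systems, a cumulative update attains this order. The product of iterated logarithms in (1.2) is therefore the exact cost of the greedy selection rule, up to a constant factor. Whether the averaged update also attains it remains open, because that update does not keep the residuals of earlier rows at zero.

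## References

[1] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett. A* 35 (1937).

[2] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[3] Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.* 40 (2018).

[4] T. Elfving, Block-iterative methods for consistent and inconsistent linear equations, *Numer. Math.* 35 (1980).

[5] D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, *Linear Algebra Appl.* 441 (2014).

[6] Y.-Q. Niu and B. Zheng, A greedy block Kaczmarz algorithm for solving large-scale linear systems, *Appl. Math. Lett.* 104 (2020).

[7] I. Necoara, Faster randomized block Kaczmarz algorithms, *SIAM J. Matrix Anal. Appl.* 40 (2019).

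[8] J.-Q. Chen and Z.-D. Huang, On a fast deterministic block Kaczmarz method for solving large-scale linear systems, *Numer. Algorithms* 89 (2022).

[9] A.-Q. Xiao, J.-F. Yin and N. Zheng, On fast greedy block Kaczmarz methods for solving large consistent linear systems, arXiv:2210.05128.

[10] J. Haddock and D. Needell, On Motzkin's method for inconsistent linear systems, *BIT* 59 (2019).

[11] K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis, Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective, arXiv:2109.09859.

[12] T. Blumensath and M. E. Davies, Stagewise weak gradient pursuits, *IEEE Trans. Signal Process.* 57 (2009).

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, *Ann. Statist.* 15 (1987).

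[15] M. Talagrand, New Gaussian estimates for enlarged balls, *Geom. Funct. Anal.* 3 (1993).

[16] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967).

[17] V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).

[18] Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory* 56 (2010).
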